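\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\let\origendproof=\endproof
\def\endproof{\qed\origendproof}

\newcommand{\bb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nadv}{\mc N^{\mathrm{adv}}_k}
\DeclareMathOperator{\Cdim}{Cdim}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf{E}}

\begin{document}
\title{Query Learning Bounds for Nondeterministic Advice and Residual Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Nondeterministic Advice and Residual Automata}
\institute{}
\maketitle

\begin{abstract}
Zhou showed that deterministic automata with advice can be learned from a number of equivalence and membership queries that is linear in the word length. He also asked what his method, based on consistency dimension, gives for residual nondeterministic automata.
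We determine the query complexity of nondeterministic automata, with and without advice, up to constant factors in the exponent.
For advice NFAs with $n$ states, $k$ letters and sufficiently large word length $m$, learned with hypotheses of $s\geq k$ states, it is $k^{\Theta(m\log n/\log s)}$ throughout the range $n\leq s\leq 2^{cn}$, where $c>0$ is a constant.
Thus a fixed number of states already forces exponentially many queries, although linearly many suffice once $s\geq 2^{n+1}$.
For ordinary NFAs and for residual automata over two letters, the query complexity in the same range of $s$ is $2^{\Theta(n^2)}$, the cost of exhaustive search.
The lower bounds are unconditional.
Both follow from a theorem stating that a narrow nondeterministic program cannot test two strings for equality, however often it reads them, if both strings are permuted between readings.

\keywords{Advice automata \and Residual automata \and Query learning \and Consistency dimension}
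\end{abstract}

\section{Introduction}

Angluin's $L^*$ algorithm learns deterministic finite automata (DFAs) from polynomially many equivalence and membership queries \cite{angluin87}.
Chase and Freitag \cite{chase-freitag} explain this through the \emph{consistency dimension}.
By the Myhill--Nerode theorem, if a language has no small DFA, then its values on a few words already prove this.
For a class that is not too large, the existence of such short proofs is necessary and sufficient for learning with few queries \cite{hellerstein,balcazar,chase-freitag}.

Zhou \cite{zhou} applied this approach to automata with advice \cite{kruckman}, whose transitions may change with the position in the input.
He proved that $n$-state advice DFAs over $k$ letters, on words of length at most $m$, can be learned with $O(n^3mk\log n)$ queries and $2n$-state hypotheses.
The reason is that their consistency dimension is $O(n^2)$ for every $m$.
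He proposed applying the approach to other models with a Myhill--Nerode theory, and in particular to residual automata.
These are the canonical nondeterministic finite automata (NFAs) learned by the algorithm $NL^*$ \cite{denis,bollig}.

An NFA, with or without advice, can always be learned as a deterministic automaton with $2^n$ states.
This gives up the succinctness for which nondeterminism was introduced.
We determine how many queries it costs to keep the hypotheses smaller.

\subsubsection{Organization of Paper and Summary of Results}

Section~\ref{sec:prelim} fixes the learning model and gives the criterion used for both lower bounds.

Section~\ref{sec:advice} treats advice NFAs.
Let $\Nadv(n,m)$ be the class of languages of advice NFAs with at most $n$ states over $k$ letters, restricted to words of length at most $m$.

\begin{restatable*}{theorem}{adviceThm}\label{thm:advice}
There are constants $c,C>0$ such that whenever $n\leq s\leq 2^{cn}$, $2\leq k\leq s$ and $m\geq C\log^2 s$, the (EQ+MQ)-query complexity of $\Nadv(n,m)$ with queries from $\Nadv(s,m)$ is
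\[
k^{\Theta(m\log n/\log s)}.
\]
The implied constants are absolute.
\end{restatable*}

With hypotheses of size polynomial in $n$, the number of queries is therefore at least a fixed power of the number of all words.
For a fixed large $n$, it remains exponential in $m$ up to $s=2^{cn}$.
At $s=2^{n+1}$ it is at most linear in $m$, by Zhou's theorem and the subset construction.

Section~\ref{sec:residual} removes the advice and answers Zhou's question about residual automata.
Let $\mc N(n)$ and $\mc R(n)\subseteq\mc N(n)$ be the classes of binary languages recognized by NFAs and by residual automata, respectively, with at most $n$ states.

\begin{restatable*}{theorem}{residualThm}\label{thm:residual}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$.
Let $\mc C$ be $\mc R(n)$ or $\mc N(n)$, and let $\mc C\subseteq\mc H\subseteq\mc N(2^{cn})$.
Then $\Cdim(\mc C,\mc H)$ and the (EQ+MQ)-query complexity of $\mc C$ with queries from $\mc H$ are both $2^{\Theta(n^2)}$.
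\end{restatable*}

Both lower bounds apply to randomized learners with unlimited computing time.

\subsubsection{Discussion \& Related Work}

Angluin \cite{angluin90} showed that NFAs cannot be learned efficiently from equivalence queries alone, but the same is true of DFAs.
Angluin and Kharitonov \cite{angluin-kharitonov} showed, under cryptographic assumptions, that NFAs cannot be predicted in polynomial time even with membership queries.
That result allows arbitrary efficient hypotheses, and it concerns running time rather than the number of queries.
We know of no published unconditional superpolynomial query lower bound for NFAs when both kinds of query are allowed.
On words of a fixed length, advice automata are essentially ordered binary decision diagrams of bounded width, and the deterministic diagrams are efficiently learnable \cite{gavalda-guijarro}.
We know of no earlier counterpart of Theorem~\ref{thm:advice}.

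The exponent $n^2$ in Theorem~\ref{thm:residual} has a consequence that a bound of $2^{\Omega(n)}$ would not have.
The query bound of $NL^*$ \cite{bollig} is polynomial in the counterexample length and in the size of the minimal DFA, which is at most $2^n$.
Every learner with NFA hypotheses that meets even this guarantee must sometimes use hypotheses exponentially larger than the residual automaton it is learning (Remark~\ref{rem:NLstar}).

The theorem also limits methods for proving that NFAs are large.
Hromkovi\v{c}, Petersen and Schnitger \cite{hromkovic} showed that communication complexity can badly underestimate the size of a minimal NFA.
Our bound on consistency dimension gives an exponential gap for every method that uses the values of the language on only $2^{o(n^2)}$ words.

The main new ingredient is the width lower bound in Section~\ref{sec:width}.
Its proof uses Lov\'asz's inequality $\vartheta(R)\vartheta(\overline R)\geq |V(R)|$ \cite{lovasz}.
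It is guided by the theorem of Godsil, Roberson, \v{S}\'amal and Severini \cite{godsil} that the analogue of Hedetniemi's conjecture holds for $\vartheta$.
We need a quantitative version of that theorem for a sparse pseudorandom part of the product graph, and we prove it directly.
The upper bounds use known techniques, which are credited where they appear.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. We identify a language with its indicator function.

\subsection{Query learning}

Let $\mc C\subseteq\mc H$ be classes of languages on a common set of words.
A teacher holds a target $T\in\mc C$.
In a \emph{membership query} (MQ), the learner names a word $w$ and receives $T(w)$.
In an \emph{equivalence query} (EQ), it names a hypothesis $H\in\mc H$.
It succeeds if $H=T$, and otherwise receives a word on which $H$ and $T$ differ.
The \emph{(EQ+MQ)-query complexity of $\mc C$ with queries from $\mc H$} is the least number of queries that guarantees success for every target and teacher.

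A language $L$ is \emph{$q$-consistent} with $\mc C$ if, on every set of at most $q$ words, it agrees with some member of $\mc C$.
The \emph{consistency dimension} $\Cdim(\mc C,\mc H)$ is the least $q$ for which all such languages belong to $\mc H$, or $\infty$ if there is no such $q$.

\begin{definition}[Approximation]
A language $L$ is \emph{$\delta$-approximated} by $\mc C$ if there is a random language $T\in\mc C$ with $\Pr[T(w)\neq L(w)]\leq\delta$ for every word $w$.
\end{definition}

The next lemma is a probabilistic form of the usual adversary argument \cite{hellerstein}.

\begin{lemma}\label{lem:adversary}
Suppose that $L\notin\mc H$ is $\delta$-approximated by $\mc C$.
Then $\Cdim(\mc C,\mc H)$ and the (EQ+MQ)-query complexity are both at least $1/\delta$.
For every randomized learner making at most $q$ queries, there are a target and a teacher against which it succeeds with probability at most $q\delta$.
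\end{lemma}

\begin{proof}
By the union bound, $L$ is $q$-consistent with $\mc C$ for every $q<1/\delta$.

For each $H\in\mc H$, fix a word $w_H$ with $H(w_H)\neq L(w_H)$.
Let the teacher return $w_H$ whenever it is a counterexample to $H$.
Fix the learner's random choices and run it for $q$ queries as if the target were $L$.
The run does not succeed, and it involves at most $q$ words as membership queries or counterexamples.
With probability at least $1-q\delta$, the random target $T$ agrees with $L$ on all these words, and then the run against $T$ is the same.
Averaging over the learner's choices finishes the proof.
\end{proof}

\subsection{Nondeterministic finite automata}

An \emph{NFA} over $\Sigma$ has a finite set $Q$ of states, sets $I,F\subseteq Q$ of initial and final states, and a transition relation $\Delta\subseteq Q\times\Sigma\times Q$.
It accepts the words that label a path from $I$ to $F$.
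We say that a run \emph{dies} when it has no available transition.
The disjoint union of two NFAs recognizes the union of their languages.

\section{Learning Advice NFAs}\label{sec:advice}

\subsection{Overview of advice NFAs}

\begin{definition}[Advice NFA]
An \emph{advice NFA} over $\Sigma$ has a finite set $Q$ of states, sets $I,F\subseteq Q$, and a sequence of relations $\Delta_1,\Delta_2,\ldots\subseteq Q\times\Sigma\times Q$.
It accepts $a_1\cdots a_j$ if there are states $q_0,\ldots,q_j$ with $q_0\in I$, $q_j\in F$ and $(q_{i-1},a_i,q_i)\in\Delta_i$ for all $i\leq j$.
\end{definition}

The sequence $(\Delta_i)$ is the advice string.
As in \cite{zhou}, it is part of the automaton, and each hypothesis may choose its own.
Counting automata gives
\begin{equation}\label{eq:count}
\log|\Nadv(n,m)|\leq n^2km+2n.
\end{equation}

To apply Lemma~\ref{lem:adversary}, we want a language that small random automata compute with tiny error, but that no automaton of moderate size computes exactly.
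Suppose that the input presents two strings $x,y$ many times.
Comparing random hash values at each presentation tests $x=y$ with very small error.
However, an exact automaton can also use the repetitions, by comparing one coordinate each time.
To prevent this, we let the input apply a common permutation to the values of $x$ and $y$ between presentations.

\subsection{A width lower bound for equality}\label{sec:width}

Let $\bb F$ be the field of order $2^\ell$, let $X=\bb F^2$, and let $N=|X|$.
A \emph{key} is a pair $g=(f,f')$ of polynomials over $\bb F$ of degree less than $64$.
It acts as the permutation of $X$ given by two Feistel rounds (cf.~\cite{luby-rackoff}):
\[
g(a,b)=(a',b'),\qquad a'=a+f(b),\qquad b'=b+f'(a').
\]
After choosing a basis of $\bb F$ over $\bb F_2$, points and keys are bit strings of length $O(\ell)$.
Random points and keys are always uniform.

\begin{lemma}\label{lem:feistel}
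Let $g$ be a random key. For each fixed $x$, the point $gx$ is uniform in $X$.
If $x_1,\ldots,x_{64}$ are random points, independent of each other and of $g$, then $(x_j,gx_j)_{j\leq 64}$ is within total variation distance $2^{12-\ell}$ of uniform on $(X\times X)^{64}$.
\end{lemma}

\begin{proof}
Consider $d\leq64$ prescribed pairs $((a_j,b_j),(a'_j,b'_j))$ in which the $b_j$ are distinct and the $a'_j$ are distinct.
The conditions $g(a_j,b_j)=(a'_j,b'_j)$ prescribe each of $f,f'$ at $d$ distinct arguments, so they hold with probability exactly $N^{-d}$.
The case $d=1$ is the first claim.
For $d=64$, the two distributions agree on all such tuples, and the other tuples have uniform measure at most $2\binom{64}{2}2^{-\ell}$.
\end{proof}

An \emph{instance} with $t$ rounds consists of points $x_0,y_0\in X$ and keys $g_1,\ldots,g_t$.
Put $x_i=g_ix_{i-1}$ and $y_i=g_iy_{i-1}$.
The instance is \emph{positive} if $x_0=y_0$ and \emph{negative} otherwise.
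In a negative instance, $x_i\neq y_i$ for every $i$.

\begin{definition}[Program]
A \emph{program of width $s$} consists of a set $Q$ of at most $s$ states, sets $I,F\subseteq Q$, and arbitrary relations $A_i(x,g),B_i(x,g)\subseteq Q\times Q$ for each $1\leq i\leq t$, point $x$ and key $g$.
It \emph{accepts} an instance if there are states $q_0,p_1,q_1,\ldots,p_t,q_t$ with $q_0\in I$, $q_t\in F$, and
\[
(q_{i-1},p_i)\in A_i(x_{i-1},g_i),\qquad (p_i,q_i)\in B_i(y_{i-1},g_i)\qquad(1\leq i\leq t).
\]
\end{definition}

\begin{theorem}\label{thm:width}
Let $s\geq2$ be an integer and let $\ell\geq 70000\log s$.
For every $t\geq1$, no program of width $s$ accepts exactly the positive instances.
\end{theorem}

Counting sequences of states gives only $s^{2t+1}\geq N$, which is useless for large $t$.
Instead we follow the graph of pairs that the program has not yet distinguished.
We find a spectral property of this graph that passes from each round to the next with no loss in its parameters.

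For the rest of this subsection, put $\eps=2^{-28}s^{-6}$.
Since $\log(1/\eps)\leq34\log s$, the hypothesis of Theorem~\ref{thm:width} gives
\begin{equation}\label{eq:ell}
2^\ell\geq\eps^{-2048}.
\end{equation}
Each finite set $\Omega$ carries the uniform probability measure $\mu$ and the inner product $\langle f,f'\rangle=\E[ff']$.
A \emph{kernel} is a symmetric function $W:\Omega\times\Omega\to\bb R$.
It acts as the operator $(Wf)(x)=\E_y W(x,y)f(y)$.
We write $\|W\|$ for the operator norm and $\preceq$ for the positive semidefinite order.
The kernel $u(x)u(y)$ is denoted $uu^*$.
Graphs are simple, and $\overline R$ is the complement of $R$.
A matrix or kernel is \emph{supported on $R$} if it vanishes at all nonadjacent pairs, including the diagonal.

\begin{definition}[Covering]\label{def:cover}
A graph $R$ on $X$ \emph{covers} $Y\subseteq X$ if there are a kernel $W$ supported on $R$ and a function $u:X\to[0,2]$ such that $u\geq\frac12$ on $Y$, $|W|\leq\eps^{-7}$ everywhere, and
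\[
\tfrac12uu^*-2\eps\,\mathrm{Id}\ \preceq\ W\ \preceq\ 2\,\mathrm{Id}.
\]
\end{definition}

We use two facts from \cite[Corollary 2 and Theorem 6]{lovasz}.
First, a graph $R$ on $h$ vertices satisfies $\vartheta(R)\vartheta(\overline R)\geq h$.
Second, $\vartheta(\overline R)$ is the maximum of $1-\lambda_{\max}(A)/\lambda_{\min}(A)$ over nonzero real symmetric matrices $A$ supported on $R$, and equals $1$ if $R$ has no edges.

\begin{lemma}\label{lem:dichotomy}
For every graph $R$ on $X$, there are a set $Y$ covered by $R$ and a set $Z$ covered by $\overline R$ such that $\mu(Y\cup Z)>1-\eps$.
We may take $Y=\emptyset$ if $R$ has no edges, and $Z=\emptyset$ if $R$ is complete.
\end{lemma}

\begin{proof}
Call a pair $(M,u)$ \emph{balanced} for a graph on $X$ if $M$ is a symmetric matrix supported on that graph, $u$ is a nonnegative vector, and
\[
M\mathbf 1=u,\qquad -\eps\diag(u)\preceq M\preceq\diag(u).
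\]
Here $M$ acts by ordinary matrix multiplication.
The balanced pairs for a given graph form a convex cone.

Let $h=(1+1/\eps)^2\leq2\eps^{-2}$. By \eqref{eq:ell}, $h\leq\eps N$.
Let $S\subseteq X$ have size $h$.
The two facts above give a symmetric matrix $A$, supported on $R[S]$ or on $\overline R[S]$, with $\lambda_{\max}(A)=1$ and $\lambda_{\min}(A)\geq-\eps$.
Choose $v$ with $Av=v$ and $\sum_xv(x)^2=1$, and set
\[
M_S=\diag(v)\,A\,\diag(v),\qquad u_S(x)=v(x)^2,
\]
extended by zero outside $S$.
This pair is balanced for $R$ or for $\overline R$.
All its entries have absolute value at most $1$, and $\sum_xu_S(x)=1$.

We now build a balanced pair $(M_0,u_0)$ for $R$ and a balanced pair $(M_1,u_1)$ for $\overline R$, starting from zero.
Put $\tau=\eps N/h$.
Repeat the following step as long as the set $U=\{x:u_0(x)+u_1(x)<1\}$ has size at least $\eps N$.
For all $h$-element sets $S\subseteq U$ simultaneously, add $\tau\binom{|U|}{h}^{-1}(M_S,u_S)$ to the pair of the corresponding graph.

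A given point lies in at most a fraction $h/|U|\leq1/\tau$ of these sets.
So a step increases $u_0+u_1$ by at most $1$ on $U$ and does not change it elsewhere.
Hence $u_0+u_1\leq2$ throughout.
Each step increases $\sum_x(u_0(x)+u_1(x))$ by $\tau$, so there are at most $2N/\tau$ steps.
Two distinct points lie together in at most a fraction $1/\tau^2$ of the sets, so a step changes each matrix entry by at most $1/\tau$.
At the end, the kernels $W_j=NM_j$ therefore satisfy
\[
|W_j|\leq 2N^2/\tau^2=2h^2/\eps^2\leq8\eps^{-6}\leq\eps^{-7}.
\]

The kernel $W_j$ is the same operator as the matrix $M_j$, so $W_j\preceq2\,\mathrm{Id}$.
The operator $P=M_j+\eps\diag(u_j)$ is positive semidefinite, and $P\mathbf1=(1+\eps)u_j$.
By the Cauchy--Schwarz inequality for $P$, every $f$ satisfies
\[
(1+\eps)^2\langle f,u_j\rangle^2\leq\langle f,Pf\rangle\langle\mathbf1,P\mathbf1\rangle\leq2(1+\eps)\langle f,Pf\rangle.
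\]
Thus $P\succeq\frac12u_ju_j^*$ and $W_j\succeq\frac12u_ju_j^*-2\eps\,\mathrm{Id}$.
Take $Y=\{u_0\geq\frac12\}$ and $Z=\{u_1\geq\frac12\}$.
Their union contains the complement of the final set $U$.
The last assertion holds because the only balanced pair for an edgeless graph is zero.
\end{proof}

\begin{lemma}\label{lem:product}
Let $R$ cover $Y$ and let $R'$ cover $Z$.
For a key $g$, let $\alpha(g)$ be the largest measure of a set $S\subseteq Y\cap g^{-1}Z$ that contains no edge of $R$ whose image under $g$ is an edge of $R'$.
Then $\E_g\alpha(g)\leq768\sqrt\eps$.
\end{lemma}

\begin{proof}
Let $(W,u)$ and $(W',u')$ witness the two coverings.
On $\Omega=X\times X$, define $v(x,x')=u(x)u'(x')$ and the kernel $K=W\otimes W'-\frac14vv^*$. Explicitly,
\[
K((x,x'),(y,y'))=W(x,y)W'(x',y')-\tfrac14v(x,x')v(y,y').
\]
Then $|K|\leq\eps^{-14}+4\leq\eps^{-15}$.
The operator $P=W+2\eps\,\mathrm{Id}$ satisfies $\frac12uu^*\preceq P\preceq3\,\mathrm{Id}$, and similarly for $P'=W'+2\eps\,\mathrm{Id}$.
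Consequently
\[
W\otimes W'=P\otimes P'-2\eps(P\otimes\mathrm{Id}+\mathrm{Id}\otimes P')+4\eps^2\,\mathrm{Id}
\ \succeq\ \tfrac14vv^*-12\eps\,\mathrm{Id}.
\]
So every eigenvalue of $K$ is at least $-12\eps$.

Write $K=\sum_j\lambda_j\phi_j\phi_j^*$ with the $\phi_j$ orthonormal.
Let $K_+$ be the sum of the terms with $\lambda_j>12\eps$, and let $K_0=K-K_+$.
For $\omega\in\Omega$,
\[
K_+(\omega,\omega)\leq\frac1{12\eps}\sum_j\lambda_j^2\phi_j(\omega)^2
=\frac1{12\eps}\E_{\omega'}K(\omega,\omega')^2\leq\frac{\eps^{-31}}{12}.
\]
As $K_+$ is positive semidefinite, this bounds all its entries in absolute value. Hence $|K_0|\leq\eps^{-31}$.
The eigenvalues of $K_0$ lie in $[-12\eps,12\eps]$, and their squares sum to at most $\E K(\omega,\omega')^2\leq\eps^{-30}$.
Therefore
\[
\tr K_0^{64}\leq(12\eps)^{62}\eps^{-30}=12^{62}\eps^{32}.
\]

For a kernel $J$ on $\Omega$, let $J^{(g)}(x,y)=J((x,gx),(y,gy))$, which is a kernel on $X$.
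With indices taken modulo $64$,
\[
\E_g\tr\big(K_0^{(g)}\big)^{64}
=\E_{g,x_1,\ldots,x_{64}}\prod_{j=1}^{64}K_0\big((x_j,gx_j),(x_{j+1},gx_{j+1})\big).
\]
If the $64$ pairs were independent and uniform, the right side would be $\tr K_0^{64}$.
By Lemma~\ref{lem:feistel} and \eqref{eq:ell}, the difference is at most $2^{13-\ell}\eps^{-31\cdot64}\leq2^{13}\eps^{64}\leq\eps^{32}$.
The expected trace is thus at most $(12\sqrt\eps)^{64}$, and Jensen's inequality gives
\[
\E_g\big\|K_0^{(g)}\big\|\leq12\sqrt\eps.
\]

Finally, fix $g$, and let $f$ be the indicator of a set $S$ as in the statement.
The product $W(x,y)W'(gx,gy)$ vanishes on $S\times S$, and $v(x,gx)\geq\frac14$ on $S$.
So $\langle f,K^{(g)}f\rangle\leq-\mu(S)^2/64$.
On the other hand, $K_+^{(g)}$ is positive semidefinite, being a principal submatrix of $K_+$.
So $\langle f,K^{(g)}f\rangle\geq-\|K_0^{(g)}\|\,\mu(S)$.
It follows that $\alpha(g)\leq64\|K_0^{(g)}\|$.
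\end{proof}

\begin{proof}[of Theorem~\ref{thm:width}]
Suppose that a program of width $s$ accepts exactly the positive instances.
Put
\[
S_i(q,p,q',g)=\{x\in X:(q,p)\in A_i(x,g)\text{ and }(p,q')\in B_i(x,g)\}.
\]
Define graphs $R_{i,q}$ on $X$ by induction on $i$.
The graph $R_{0,q}$ is complete if $q\in I$ and edgeless otherwise.
The edges of $R_{i,q'}$ are the pairs $\{gx,gy\}$, for all $q,p,g$ and all edges $\{x,y\}$ of $R_{i-1,q}$ contained in $S_i(q,p,q',g)$.
Tracing an edge of $R_{t,q}$ backwards produces a negative instance with a run from $I$ to $q$.
Hence $R_{t,q}$ is edgeless for $q\in F$.

Apply Lemma~\ref{lem:dichotomy} to each $R_{i,q}$, obtaining $Y_{i,q}$ and $Z_{i,q}$. Then
\begin{equation}\label{eq:ends}
\mu(Y_{0,q})>1-\eps\quad(q\in I),\qquad Y_{t,q}=\emptyset\quad(q\in F).
\end{equation}
Call $(x,g)$ \emph{bad in round $i$} if, for some $q,p,q'$,
\[
x\in Y_{i-1,q}\cap S_i(q,p,q',g)\quad\text{and}\quad gx\notin Y_{i,q'}.
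\]
In that case, either $gx$ lies outside $Y_{i,q'}\cup Z_{i,q'}$, or $x$ belongs to
\[
Y_{i-1,q}\cap S_i(q,p,q',g)\cap g^{-1}Z_{i,q'}.
\]
Every edge of $R_{i-1,q}$ inside this set is mapped by $g$ to an edge of $R_{i,q'}$.
So Lemma~\ref{lem:product} applies to the set, with the graphs $R_{i-1,q}$ and $\overline{R_{i,q'}}$, neither of which depends on $g$.
Summing over the states, a random pair $(x,g)$ is bad in round $i$ with probability at most
\[
s\eps+768s^3\sqrt\eps=s\eps+\tfrac3{64}<\tfrac1{16}.
\]

Call $x$ \emph{safe for round $i$} if $(x,g)$ is bad in round $i$ for at most a quarter of the keys $g$.
By Markov's inequality, at least three quarters of the points are safe for each round.
By \eqref{eq:ends}, we can choose $x_0$ that is safe for round $1$ and lies in $Y_{0,q}$ for every $q\in I$.
Suppose that $x_{i-1}$ is safe for round $i$.
Since $gx_{i-1}$ is uniform for a random key $g$, there is a key $g_i$ such that $(x_{i-1},g_i)$ is not bad in round $i$ and, if $i<t$, the point $x_i=g_ix_{i-1}$ is safe for round $i+1$.

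The positive instance $(x_0,x_0,g_1,\ldots,g_t)$ obtained in this way has an accepting run $q_0,p_1,q_1,\ldots,p_t,q_t$.
We have $x_0\in Y_{0,q_0}$, and $x_{i-1}\in S_i(q_{i-1},p_i,q_i,g_i)$ for every $i$.
As no step is bad, induction gives $x_i\in Y_{i,q_i}$ for all $i$.
For $i=t$ this contradicts \eqref{eq:ends}.
\end{proof}

\subsection{Consistency dimension of advice NFAs}

We encode instances as words and let the target accept all words that are not correct encodings.
To obtain the right exponent, each round must occupy only $O(\ell)$ bits.
We use the following known fact \cite{chudnovsky,ballet}: multiplication in the field of order $2^\ell$ has bilinear complexity $O(\ell)$ over $\bb F_2$.
That is, there are $O(\ell)$ pairs of $\bb F_2$-linear forms $\varphi_j,\psi_j$ and elements $e_j\in\bb F$ with $ab=\sum_j\varphi_j(a)\psi_j(b)e_j$ for all $a,b\in\bb F$.

Computing $gx$ takes a constant number of field multiplications.
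It can therefore be done by a circuit of XOR gates and $O(\ell)$ AND gates.
Let the \emph{block} $\beta(x,g)$ list $x$, $g$, the values of these AND gates, and $gx$.
Pad it with zeros to length $D=\kappa\ell$, where $\kappa$ is an absolute integer constant.
A word of length $2tD$ is \emph{legal} if it has the form
\[
\beta(x_0,g_1)\,\beta(y_0,g_1)\ \cdots\ \beta(x_{t-1},g_t)\,\beta(y_{t-1},g_t)
\]
for an instance. It is called positive or negative according to that instance.

\begin{lemma}\label{lem:advice-validator}
For every $t$, there is an advice NFA with at most $48D+2$ states that accepts a word of length $2tD$ if and only if it is not legal.
\end{lemma}

\begin{proof}
Legality is expressed by equations $\lambda_1\lambda_2=\lambda_3$, where the $\lambda_j$ are affine forms over $\bb F_2$ in the bits of the word.
Each block needs at most $D$ equations, one for each gate, output or padding bit.
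At most $D$ further equations per round say that its two keys agree and that its two outputs are the inputs of the next round.
Thus at most $3D$ equations belong to round $i$, and they involve only rounds $i$ and $i+1$.

The automaton loops in an initial waiting state.
On the first letter of round $i$, it may instead choose one equation of that round.
It then uses eight states to accumulate the values of the three forms, whose coefficients come from the advice.
On the last letter of round $\min(i+1,t)$, it moves to a final sink if the equation fails, and dies otherwise.
The equations of rounds $i$ and $i+2$ can share states.
So $2\cdot3D\cdot8+2$ states suffice.
\end{proof}

\begin{proposition}\label{prop:advice-lower}
Under the hypotheses of Theorem~\ref{thm:advice}, with suitable $c$ and $C$, some language outside $\Nadv(s,m)$ is $k^{-\Omega(m\log n/\log s)}$-approximated by $\Nadv(n,m)$.
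\end{proposition}

\begin{proof}
Let $b=\lfloor\log k\rfloor\leq\log s$.
Choose a multiple $\ell$ of $b$ with $70000\log s\leq\ell\leq70001\log s$, and put
\[
t=\lfloor mb/(2D)\rfloor,\qquad r=\lfloor\log n\rfloor-1.
\]
If $C$ is large enough, then $t\geq1$, and hence $t=\Omega(m\log k/\log s)$.
We have $1\leq\log s\leq cn$.
So if $c$ is small enough, then $r\geq\frac12\log n$ and $48D+3\leq n/2$.

We first work with binary words.
Let $V$ be the language of the automaton in Lemma~\ref{lem:advice-validator}, and let $L$ consist of $V$ and the positive legal words.

We use the standard fingerprinting test for equality \cite{kushilevitz-nisan}.
Choose independent random linear maps $h_1,\ldots,h_t:\bb F_2^{2\ell}\to\bb F_2^r$.
An advice automaton with state set $\bb F_2^r$ can accumulate $h_i(x_{i-1})+h_i(y_{i-1})$ during round $i$, and die at the end of the round unless the sum is zero.
At the end of round $t$, a surviving run enters one extra state, which is the only final state and has no outgoing transitions.
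Let $T$ be the union of this language with $V$.
It is recognized with at most $2^r+48D+3\leq n$ states.
The languages $T$ and $L$ can differ only on negative legal words, and each of these is in $T$ with probability $2^{-rt}$.

For an alphabet $\Sigma$ of size $k$, fix a surjection $\pi:\Sigma\to\{0,1\}^b$ and extend it to words.
Replace $L$ and $T$ by their preimages in $\Sigma^{\leq m}$.
Composing $b$ consecutive transitions does not change the number of states, and the error bound is preserved.

Fix a right inverse of $\pi$ on letters.
Since $b$ divides $D$, it turns each block into a word over $\Sigma$, and each legal word into a word of length $2tD/b\leq m$.
Suppose that an advice NFA with at most $s$ states recognized the preimage of $L$.
Its transition relations across the successive blocks would form a program of width $s$ accepting exactly the positive instances.
This contradicts Theorem~\ref{thm:width}.
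Finally, $rt=\Omega(m\log k\log n/\log s)$.
\end{proof}

\begin{remark}
The number $t$ of rounds can be arbitrarily large while $n$ and $s$ stay fixed.
So, on words of unrestricted length over at least two letters, the consistency dimension of $n$-state advice NFAs with respect to $\lfloor2^{cn}\rfloor$-state advice NFAs is infinite for all large $n$.
\end{remark}

\subsection{Learning bound for advice NFAs}

The matching upper bound uses halving with sampled majorities, as in Bshouty et al.~\cite{bshouty}.

\begin{proposition}\label{prop:advice-upper}
Let $k\geq2$ and $s\geq n$, and let $j$ be a positive integer such that $j=1$ or $(n+1)^{2j-1}\leq s$.
Then $\Nadv(n,m)$ can be learned with $O(n^2km\cdot k^{(m+1)/j})$ queries, using hypotheses from $\Nadv(s,m)$.
\end{proposition}

\begin{proof}
The majority of $2j-1$ members of $\Nadv(n,m)$ lies in $\Nadv(s,m)$.
This is clear for $j=1$.
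Otherwise, add an initial nonfinal sink to each automaton, take the product, and declare a tuple final when at least $j$ of its coordinates are final.

Put $\delta=\frac14k^{-(m+1)/j}$.
The learner maintains the set $\mc V$ of targets consistent with the answers so far.
If there is a word on which each answer is given by at least a $\delta$ fraction of $\mc V$, it asks a membership query for that word.

Otherwise, let $H$ be the majority language of $\mc V$.
On any fixed word, the majority of $2j-1$ independent random members of $\mc V$ differs from $H$ with probability at most $\binom{2j-1}{j}\delta^j<k^{-(m+1)}$.
There are fewer than $k^{m+1}$ words, so some such majority equals $H$.
The learner submits $H$.

Every query that does not succeed removes at least a $\delta$ fraction of $\mc V$.
So at most $1+\delta^{-1}\ln|\Nadv(n,m)|$ queries are made, and \eqref{eq:count} gives the bound.
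\end{proof}

\adviceThm

\begin{proof}
Proposition~\ref{prop:advice-lower} and Lemma~\ref{lem:adversary} give the lower bound.
For the upper bound, take the largest $j$ allowed in Proposition~\ref{prop:advice-upper}.
Then $3j\geq2j+1>\log s/\log(n+1)$, so $(m+1)/j=O(m\log n/\log s)$.
The factor $n^2km$ is absorbed in the exponent because, taking $C\geq1$,
\[
\frac{m\log k\log n}{\log s}\geq\sqrt m\,\log k\log n=\Omega(\log(n^2km)).
\]
\end{proof}

\section{Learning Residual Automata}\label{sec:residual}

\subsection{Overview of residual automata}

The \emph{residuals} of a language $L$ are the languages $u^{-1}L=\{v:uv\in L\}$.
An NFA for $L$ is \emph{residual} if the language accepted from each of its states is a residual of $L$.
Every regular language has a canonical residual automaton, which has the fewest states among its residual automata \cite{denis}.
We only need one sufficient condition.
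An NFA is residual if, for each state $q$, there is a word after which the set of reachable states is exactly $\{q\}$.

In Section~\ref{sec:advice}, the advice supplied fresh randomness in each round.
Now all the randomness must be stored in one transition relation.
With $O(\ell)$ states, this relation can hold a random Boolean $\ell\times\ell$ matrix $S$.
We use $S$ to reach error $2^{-\Omega(\ell^2)}$, first for NFAs and then for residual automata.
Throughout, $\ell$ is sufficiently large, and instances are as in Section~\ref{sec:width}.

\subsection{Consistency dimension of NFAs}

We first derive the hash functions from $S$.
The construction combines a small-bias family from \cite{aghp} with two-point sampling \cite{chor-goldreich}.

Let $e=\lceil\log(4\ell)\rceil$.
View $x\in X=\{0,1\}^{2\ell}$ as a polynomial over $\bb F_2$ of degree less than $2\ell$.
For $\gamma=(\gamma_1,\gamma_2)\in\bb F_{2^e}^2$, let $h_\gamma(x)$ be the inner product modulo $2$ of the bit vectors $x(\gamma_1)$ and $\gamma_2$.
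If $x\neq y$, then $x(\gamma_1)\neq y(\gamma_1)$ for at least half of the $\gamma_1$.
Hence $h_\gamma(x)\neq h_\gamma(y)$ for at least a quarter of the $\gamma$.

Identify the set of indices $\gamma$ with the field $\bb K$ of order $2^{2e}$.
Choose $J=\lfloor\ell^2/(4e)\rfloor$ disjoint groups of $4e$ consecutive entries of $S$, and read the $j$th group as a pair $(a_j,b_j)\in\bb K^2$.
There are $t=J|\bb K|=\ell^{O(1)}$ rounds, indexed in lexicographic order by the pairs $(j,z)$ with $1\leq j\leq J$ and $z\in\bb K$.
If round $i$ has index $(j,z)$, put $h_i^S=h_{a_j+b_jz}$.

\begin{lemma}\label{lem:hash}
For each negative instance, the probability that $h_i^S(x_{i-1})=h_i^S(y_{i-1})$ for all $i$ is at most $2^{-\ell^2/5}$.
\end{lemma}

\begin{proof}
Fix $j$.
The elements $a_j+b_jz$, for $z\in\bb K$, are uniform and pairwise independent.
The number of rounds $(j,z)$ in which the hash values differ thus has mean at least $|\bb K|/4$ and variance at most its mean.
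By Chebyshev's inequality, it is zero with probability at most $4/|\bb K|\leq2^{-e}$.
Different groups are independent, and $eJ\geq\ell^2/4-e\geq\ell^2/5$.
\end{proof}

An NFA with $O(\ell)$ states cannot store a pair of indices of $S$, but it can consult $S$ with help from the input.
Index rows and columns by $\bb Z_\ell$.
The \emph{tester} has states $(p,\varphi,\sigma)\in\bb Z_\ell\times\{0,1\}\times\bb F_2$ and reads five \emph{commands}:
\begin{itemize}
\item $\mathsf{inc}$ replaces $p$ by $p+1$;
\item $\mathsf{jump}_b$, for $b\in\{0,1\}$, guesses $p'$, sets $\varphi$ to $0$ if $S(p,p')\neq b$, and replaces $p$ by $p'$;
\item $\mathsf{zero}$ makes the run die unless $p=0$;
\item $\mathsf{add}$ adds $\varphi$ to $\sigma$ and then sets $\varphi$ to $1$.
\end{itemize}

\begin{lemma}\label{lem:commands}
For each round $i$ and point $x$, there is a word of commands $w_i(x)$, independent of $S$, that takes the tester from $(0,1,\sigma)$ to $(0,1,\sigma+h_i^S(x))$ and to no other state.
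It can be generated from $i$ and $x$ in time $\ell^{O(1)}$ and working space $O(\ell)$.
\end{lemma}

\begin{proof}
Let $0\leq u,v<\ell$.
Starting with $p=0$, the word $\mathsf{inc}^u\,\mathsf{jump}_b\,\mathsf{inc}^{\ell-v}\,\mathsf{zero}$ has exactly one surviving run, which guesses $p'=v$.
This run returns to $p=0$, and it clears $\varphi$ if $S(u,v)\neq b$.
A sequence of such words followed by $\mathsf{add}$ therefore adds to $\sigma$ the truth value of any chosen conjunction of conditions $S(u,v)=b$.

For fixed $i$ and $x$, the bit $h_i^S(x)$ depends on only $4e$ entries of $S$.
Go through all $2^{4e}=\ell^{O(1)}$ assignments to these entries.
For each assignment that makes the bit $1$, output the word for the conjunction describing it.
These conjunctions are mutually exclusive, so their truth values sum to $h_i^S(x)$.
\end{proof}

We enforce the correctness of the input by means of computation histories, following Meyer and Stockmeyer \cite{meyer-stockmeyer}.
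Fix a deterministic one-tape Turing machine, independent of $\ell$, with the following behavior.
Its tape has $D=O(\ell)$ cells, which the head never leaves.
The tape holds a parameter string, a counter, a point, a key and blank work space, in fixed positions.
The parameter string gives $\ell$ and irreducible polynomials defining the fields used above.
Some control states are labeled with commands.
When started with counter $i\in\{1,\ldots,t\}$, point $x$ and key $g$, the machine passes through states whose labels spell $w_i(x)$.
It halts after $\ell^{O(1)}$ steps with counter $i+1$ and point $gx$.
For any other counter value it does not halt.

Write a configuration as $D$ symbols of a fixed alphabet $\Xi$, with the control state attached to the scanned cell.
Let the block $\beta_i(x,g)$ be the list of configurations in the computation above, each followed by a separator $\mathtt{/}$.
In this section, the \emph{legal} word of an instance is
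\[
\beta_1(x_0,g_1)\diamond\beta_1(y_0,g_1)\,\#\ \cdots\ \beta_t(x_{t-1},g_t)\diamond\beta_t(y_{t-1},g_t)\,\#.
\]
It is a word of length $\ell^{O(1)}$ over the fixed alphabet $\Sigma_1=\Xi\cup\{\mathtt{/},\diamond,\#\}$.

\begin{lemma}\label{lem:validator}
The words over $\Sigma_1$ that are not legal are recognized by an NFA with $O(\ell)$ states.
\end{lemma}

The proof is in Appendix~\ref{app:validator}.
Let $L_1\subseteq\Sigma_1^*$ consist of all words except the negative legal ones.

\begin{proposition}\label{prop:nfa}
There are NFAs $M_S$ with $O(\ell)$ states such that, on each fixed word, $M_S$ disagrees with $L_1$ with probability at most $2^{-\ell^2/5}$.
Every NFA with at most $2^{\ell/70000}$ states disagrees with $L_1$ on some legal word.
\end{proposition}

\begin{proof}
Let the tester start in $(0,1,0)$, with all states final.
It treats a symbol of $\Xi$ that carries a labeled control state as the corresponding command.
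On $\#$ it dies unless $\sigma=0$, and it ignores all other symbols.
By Lemma~\ref{lem:commands}, it accepts a legal word exactly when the hash values agree in every round.
Let $M_S$ be its union with the NFA of Lemma~\ref{lem:validator}.
Then $M_S$ accepts all of $L_1$, and Lemma~\ref{lem:hash} bounds the probability that it accepts any other fixed word.

Given an NFA that agrees with $L_1$ on legal words, let $A_i(x,g)$ and $B_i(x,g)$ be its transition relations on $\beta_i(x,g)\diamond$ and $\beta_i(x,g)\#$.
They form a program accepting exactly the positive instances, so Theorem~\ref{thm:width} gives the second claim.
\end{proof}

\subsection{Consistency dimension of residual automata}

An NFA can be made residual by adding letters that lead directly to its individual states; compare the anchored automata of \cite{moerman-sammartino}.
Such letters would let the learner inspect $S$.
We therefore make them available only after a word that spells out all of $S$.

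\begin{proposition}\label{prop:residual}
There is a binary language $L_2$ that is $2^{-\ell^2/5}$-approximated by $\mc R(n)$ for some $n=O(\ell)$.
Every NFA with at most $2^{\ell/70000}$ states disagrees with $L_2$ on some word of length $\ell^{O(1)}$.
\end{proposition}

\begin{proof}
Enlarge $\Sigma_1$ to an alphabet $\Sigma_2$ by adding new letters $\ast,0,1,{!},{+}$.
Let $w_S={\ast}S_1{\ast}S_2\cdots{\ast}S_\ell$, where $S_1,\ldots,S_\ell$ are the rows of $S$.

The language $\{\ast,0,1\}^*\setminus\{w_S\}$ has an NFA $P_S$ with $O(\ell)$ states, which is a union of three automata.
The first accepts the words that are not a sequence of rows, each consisting of $\ast$ and $\ell$ bits.
The second accepts if the number of letters $\ast$ is not $\ell$.
The third counts these letters up to $\ell$.
On the $i$th one, it may move to a state $(j,b)$, where $b$ is the $j$th bit of $S_i$.
It then counts down $j$ and enters a final sink if the $j$th following letter differs from $b$.

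Form the disjoint union of $M_S$ and $P_S$, and modify it as follows.
\begin{itemize}
\item Add a final sink that loops on all of $\Sigma_2$. Give each final state of $P_S$ a transition to this sink on ${!}$, and then make all states of $P_S$ nonfinal.
\item Add an initial nonfinal state $o$ that loops on $\ast,0,1$.
\item List the states constructed so far as $q_1,\ldots,q_d$. Add nonfinal states $c_1,\ldots,c_d$ and transitions
\[
o\xrightarrow{\ !\ }c_1,\qquad c_j\xrightarrow{\ +\ }c_{j+1}\quad(j<d),\qquad c_j\xrightarrow{\ !\ }q_j\quad(j\leq d).
\]
\end{itemize}
The result has $O(\ell)$ states.
After $w_S\,{!}$, the only reachable state is $c_1$.
Hence $w_S\,{!}\,{+}^{j-1}$ reaches exactly $\{c_j\}$, and $w_S\,{!}\,{+}^{j-1}{!}$ reaches exactly $\{q_j\}$.
So the automaton is residual.

Compare its language with the fixed language $L'=L_1\cup\{\ast,0,1\}^*\,{!}\,\Sigma_2^*$.
A word $u\,{!}\,v$ with $u\in\{\ast,0,1\}^*$ is accepted whenever $u\neq w_S$, and $u=w_S$ has probability at most $2^{-\ell^2}$.
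Any other word is accepted exactly when $M_S$ accepts it.
So the error on each word is at most $2^{-\ell^2/5}$.

Finally, encode the letters of $\Sigma_2$ by distinct binary words of a common constant length, and let $L_2$ be the encoding of $L'$.
Replace each state $q$ by states $(q,v)$, where $v$ is a proper prefix of a codeword.
These record the bits read, and make a transition of $q$ when a codeword is complete.
Only states with $v$ empty are initial or final, so words that are not encodings are rejected.
If $u$ reached exactly $\{q\}$, then its encoding followed by $v$ reaches exactly $\{(q,v)\}$.
Thus the binary automaton is residual, has $O(\ell)$ states, and satisfies the same error bound.

Conversely, a binary NFA induces an NFA over $\Sigma_2$ on the same states, by composing transitions along codewords.
Since $L'$ and $L_1$ agree on legal words, the second claim follows from Proposition~\ref{prop:nfa}.
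\end{proof}

\subsection{Learning bound for residual automata}

\residualThm

\begin{proof}
Choose $\ell=\Theta(n)$ so that the automata in Proposition~\ref{prop:residual} have at most $n$ states.
For a small enough constant $c$, we have $cn\leq\ell/70000$, and hence $L_2\notin\mc H$.
Lemma~\ref{lem:adversary} shows that both quantities are at least $2^{\ell^2/5}=2^{\Omega(n^2)}$.

Both are at most $|\mc C|\leq2^{2n^2+2n}$.
Indeed, the learner can submit every member of $\mc C$ in turn, and a language outside $\mc C$ can be distinguished from each member by one word.
\end{proof}

\begin{remark}\label{rem:NLstar}
By Proposition~\ref{prop:residual}, the words $w_H$ in Lemma~\ref{lem:adversary} can be chosen to have length $n^{O(1)}$.
So, for a suitable target, the teacher forces $2^{\Omega(n^2)}$ queries while giving only counterexamples of polynomial length.
Consider any learner with NFA hypotheses whose number of queries is always polynomial in the size of the minimal DFA and the length of the longest counterexample so far.
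It can make only $2^{O(n)}$ queries in such an interaction.
For all large $n$, it must therefore submit a hypothesis with more than $2^{cn}$ states on some target in $\mc R(n)$.
\end{remark}

\section{Conclusion}

For deterministic automata, with or without advice, a language that needs many states reveals this on a few words.
For nondeterministic automata this fails, even if an exponential gap in the number of states is allowed, and residuality does not restore it.
The resulting query bounds are tight up to constant factors in the exponent.

We have not optimized the constant $c$, and our proof makes it very small.
The least hypothesis size at which $n$-state advice NFAs become learnable with polynomially many queries in $m$ lies between $2^{cn}$ and $2^{n+1}$.
We do not know whether it is $2^{(1-o(1))n}$.
It would also be interesting to find the smallest $n$ for which learning $\Nadv(n,m)$ with queries from the same class takes exponentially many queries in $m$.

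\appendix

\section{Omitted proofs from Section~\ref{sec:residual}}

\subsection{Proof of Lemma~\ref{lem:validator}}\label{app:validator}

\begin{proof}
A word is legal if and only if it satisfies the following conditions.
\begin{enumerate}[(a)]
\item It belongs to $\big((\Xi^D\mathtt{/})^+\diamond(\Xi^D\mathtt{/})^+\#\big)^+$.
\item Every block begins with an initial configuration and ends with a configuration in a halting state.
\item Within a block, each configuration after the first is the successor of the preceding one. Halting configurations have no successor.
\item The first two blocks begin with counter $1$, and the last block ends with counter $t+1$.
\item The two blocks of each round begin with the same key.
\item Except in the last round, each block ends with the counter and point with which the corresponding block of the next round begins.
\end{enumerate}
The conditions are clearly necessary.
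If they hold, then every block is a complete computation.
By induction, both blocks of round $i$ begin with counter $i$, so there are exactly $t$ rounds and the word is legal.

It suffices to give an NFA with $O(D)$ states for the failure of each condition and take their union.
For each condition we may assume that the earlier ones hold, since otherwise the word is to be accepted anyway.

A counter for the position within a configuration checks (a).
The same counter detects a failure of (b) or (d), after guessing the relevant configuration.
Here we use that an initial configuration, or a prescribed counter value, is specified by a set of permitted symbols for each cell.

A failure of (c) is witnessed by a halting state before the last configuration of a block, or by three adjacent symbols of one configuration and the middle position of the next.
A failure of (e) or (f) is witnessed by two cells with the same index in two configurations.
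In each case the NFA uses the position counter to guess a cell of the appropriate field, and stores a bounded number of symbols.
It then resets the counter and counts the letters other than $\diamond$ and $\#$ modulo $D+1$.
This identifies the cell with the same index in every later configuration.
A bounded amount of further memory, tracking separators, verifies that the two configurations are the required ones.
Thus $O(D)=O(\ell)$ states suffice.
\end{proof}

\end{document}
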